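\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}

\title{The Regional Price of House Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seats can be apportioned among states so that every state receives its proportional share rounded up or down (\emph{quota}) and no state loses a seat when the house grows (\emph{house monotonicity}). We ask how proportionally such a method can also treat a given partition of the states into regions. For a single house size, every region can be kept within one seat of its share. We show that this remains possible under house monotonicity for two regions, and that three regions can force an error linear in the number of states.

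We then determine the optimal worst-case regional error up to absolute constants. For $n$ states whose populations differ by a factor of at most $R$, it is $\Theta(\min\{n,1+\log R\})$. The upper bound holds for any number of regions and is attained, in every realization, by an ex-ante proportional randomized method. If populations are unrestricted and each state may miss its share by less than $1+\varepsilon$ seats, where $0<\varepsilon\le1$, the optimal error of deterministic methods is $\Theta(\min\{n,1/\varepsilon\})$.

Finally, we consider overlapping coalitions with each state in at most $d$ of them, as in $d$-dimensional apportionment. We give a house-monotone, quota-compliant, and ex-ante proportional method with coalition error $O(d\log^3 n\,(1+\log R))$.
\end{abstract}

\section{Introduction}

A legislature represents several kinds of units at once. Its seats go to states or districts, but these belong to regions, language communities, or political blocs, whose total representation matters too. Rounding each state's share correctly says little about these totals, since many small errors may point in the same direction.

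For one house size, there is an easy remedy: round the shares of the regions first, and then round within each region. Apportionment theory, however, also asks for consistency across house sizes. The Alabama paradox, in which a state loses a seat because the house is enlarged, led to the axiom of house monotonicity. Balinski and Young~\cite{BY75} proved that this axiom is compatible with quota. G\"olz, Peters, and Procaccia~\cite{GPP} showed that a lottery over such methods can also give each state exactly its share in expectation.

Cembrano, Correa, Schmidt-Kraepelin, Tsigonias-Dimitriadis, and Verdugo~\cite{CCSTV} described all house-monotone quota methods as the integral points of a network flow polytope. They found this class to be very large and asked which further fairness constraints it can accommodate. Regional proportionality is a natural candidate. It is a linear constraint, the proportional point of the polytope satisfies it exactly, and it is compatible with each of the two axioms separately. For house monotonicity, apply the Balinski--Young method first to the regions and then within each of them. This keeps every region within one seat of its share, and every state within two.

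We show that the three requirements together are in conflict, and we measure the conflict up to constant factors.

\subsection{Our Contribution and Techniques}

Section~\ref{sec:regions} treats disjoint regions. Two regions can always be kept within quota (Proposition~\ref{prop:two}). From three regions on, the optimal worst-case deviation is $\Theta(\min\{n,1+\log R\})$, where $R$ bounds the ratio of the largest to the smallest population (Theorem~\ref{thm:main}). Thus, when populations are exponentially spread, no house-monotone quota method improves on the trivial bound $n$ by more than a constant factor. When they are within a constant factor of each other, the deviation is bounded regardless of the numbers of states, regions, and seats.

The lower bound turns an apportionment method into an online algorithm. If populations form a geometric sequence, the digits of the house size control the fractional parts of the quotas one state at a time. House monotonicity forces the method to commit to the rounding of a small state before the digits governing the larger states are fixed. An adversary can therefore react to each decision, even though the method knows all populations in advance.

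For the upper bound, we view seats as jobs to be processed within time windows. Among states of comparable size, we construct a random schedule that equals the proportional one in expectation and has only a constant number of partly processed jobs at any time. Rounding such schedules to an apportionment affects only these jobs.

Section~\ref{sec:eps} shows how the conflict fades when quota is relaxed. If states may deviate by less than $1+\varepsilon$ seats, the optimal regional deviation over all population vectors is $\Theta(\min\{n,1/\varepsilon\})$ (Theorem~\ref{thm:eps}). Section~\ref{sec:overlap} extends the randomized construction to overlapping coalitions, losing a factor $O(d\log^3 n)$ when each state lies in at most $d$ of them (Theorem~\ref{thm:overlap}).

\subsection{Related Work}

House-monotone quota methods were characterized by Still~\cite{Still} and by Balinski and Young~\cite{BY79}. Their description through matchings of jobs to time slots appears in the work of Steiner and Yeomans~\cite{SY} on just-in-time production, and polyhedral descriptions are given in \cite{GPP,CCSTV}. The quota guarantees of these constructions concern individual states. Our upper bounds add guarantees for groups of states to the existence theorem of \cite{GPP}.

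The closest model is the multi-level apportionment of Schmidt-Kraepelin, Suksompong, and Wijaya~\cite{SSW}. They show that lower and upper quota can be met together throughout a hierarchy at each house size, and that running classical house-monotone methods level by level secures one of the two. Theorem~\ref{thm:main} shows that, already with two levels, a house-monotone method that satisfies quota for the states cannot keep the regions within any constant. In real-time scheduling, Moir and Ramamurthy~\cite{MR} observed that serving a group of tasks proportionally can make one of its members miss a deadline. Constraints on groups at a fixed house size are studied in \cite{CCV,MV}.

Online rounding with a prescribed total is studied by Naor, Srinivasan, and Wajc~\cite{NSW}, and online apportionment with changing votes by Cembrano, Correa, Griesbach, and Verdugo~\cite{CCGV}. In our setting the input is fixed, and the online behavior is a consequence of the axioms. Our upper bounds use iterated rounding in the style of Beck and Fiala~\cite{BF}, made unbiased as in the cube method~\cite{DT}. Section~\ref{sec:eps} uses earliest-deadline scheduling~\cite{LL} with priority inheritance~\cite{SRL}.

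\section{Preliminaries}

There are $n$ states with positive integer populations $p=(p_i)$. We write $p(S)=\sum_{i\in S}p_i$, and $P$ for the total population. The \emph{spread} of $p$ is $\max_i p_i/\min_i p_i$. The \emph{quota} of state $i$ at house size $H$ is $q_i(H)=Hp_i/P$. Logarithms are to base $2$, and all implicit constants are absolute.

A \emph{solution} assigns to each $p$ and $H$ a non-negative integer vector $x(H)$ whose entries sum to $H$. We suppress the dependence on $p$ and put $x(0)=0$. The \emph{error} of a state is $e_i(H)=x_i(H)-q_i(H)$, and that of a set is $e(S,H)=\sum_{i\in S}e_i(H)$. We use the following axioms.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Quota compliance.} We have $|e_i(H)|<1$ for all $i$ and $H$. More generally, \emph{$\varepsilon$-quota} requires $|e_i(H)|<1+\varepsilon$.
\item \textbf{House monotonicity.} We have $x_i(H)\le x_i(H+1)$ for all $i$ and $H$.
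\item \textbf{Ex-ante proportionality.} A \emph{randomized method} is a random solution. It is ex-ante proportional if $\EE(x_i(H))=q_i(H)$ for all $i$ and $H$.
\end{enumerate}
All other properties of a randomized method are required in every realization.

The \emph{deviation} of a solution on a family $\mathcal S$ of sets of states is $\sup_H\max_{S\in\mathcal S}|e(S,H)|$. We call the sets \emph{coalitions}, or \emph{regions} if they partition the states. The solution may depend on $\mathcal S$. None of the axioms compares different population vectors, so we can treat each $p$ separately. It also suffices to define $x(H)$ for $H\le P$ with $x(P)=p$, and to continue by $x(H+P)=x(H)+p$.

\section{Regional Proportionality under Quota}\label{sec:regions}

We begin with the case in which there is no conflict.

\begin{proposition}\label{prop:two}
For every $p$, every set $S$ of states, and every $\delta\in[0,1)$, there is a house-monotone and quota-compliant solution that gives $S$ exactly $\lfloor Hp(S)/P+\delta\rfloor$ seats at every house size $H$. In particular, two regions admit deviation at most $1/2$.
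\end{proposition}

The proof is an application of Hall's theorem and is given in Appendix~\ref{app:two}.

For general partitions, consider the least deviation of a house-monotone and quota-compliant solution. Let $D(n,R)$ be its supremum over all population vectors with at most $n$ states and spread at most $R$, and over all partitions into regions. The following is our main result.

\begin{theorem}\label{thm:main}
For $n\ge3$ and $R\ge1$,
\[
D(n,R)=\Theta(\min\{n,1+\log R\}).
\]
The lower bound holds with three regions. The upper bound is attained, for every partition, by a house-monotone, quota-compliant, and ex-ante proportional randomized method.
\end{theorem}

\subsection{Lower Bound}\label{sec:lower}

Fix integers $k\ge1$ and $K\ge400$, and let $m=3k$. Consider states $0,1,\dots,m$ with
\[
p_i=K^{m-i}\quad(1\le i\le m),\qquad p_0=K^m-\sum_{i=1}^m p_i.
\]
Then $P=K^m$, the spread is less than $K^m$, and $q_i(H)=H/K^i$ for $i\ge1$. The regions $A$, $B$, and $C$ consist of the states congruent to $0$, $2$, and $1$ modulo $3$, respectively. We include the case of $\varepsilon$-quota for use in Section~\ref{sec:eps}.

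\begin{proposition}\label{prop:lower}
Suppose that either $\varepsilon=0$, or $K\ge400m$ and $0<\varepsilon\le1/K$. For every house-monotone solution satisfying $\varepsilon$-quota on this population vector, there is $H<P$ with
\[
e(C,H)-e(B,H)\ge k/4.
\]
\end{proposition}

Fix such a solution. Since $\varepsilon\le 1/K$, a state whose quota has fractional part in $[1/K,1-1/K]$ receives the floor or the ceiling of its quota.

A \emph{block of level $j$} is a set $\{H_0,\dots,H_0+K^j-1\}\subseteq[0,P)$, where $H_0$ is a multiple of $K^j$. It is \emph{settled} if $x_i$ is constant on it for every $i>j$. Its \emph{carry} is
\[
E=\sum_{i>j}e_i(H_0).
\]
Since $K^j\sum_{i>j}K^{-i}<1/(K-1)$, every $H$ in a settled block satisfies
\begin{equation}\label{eq:drift}
E-\frac1{K-1}\le\sum_{i>j}e_i(H)\le E.
\end{equation}
The first lemma says that the solution cannot count on the remaining states to offset a large carry.

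\begin{lemma}\label{lem:carry}
Every settled block has $|E|\le1.01$.
\end{lemma}

\begin{proof}
The errors of all states sum to zero. If $\varepsilon=0$, states $1,\dots,j$ have integral quotas at $H_0$ and hence error zero. Thus $|E|=|e_0(H_0)|<1$.

Otherwise, consider $H=H_0+a(1+K+\dots+K^{j-1})$ for $a\in\{1,K-2\}$. The quotas of states $1,\dots,j$ have fractional parts in $[a/K,a/(K-1)]$, so each is rounded up or down. For $a=1$, each of these states has error at least $-1/(K-1)$. For $a=K-2$, each has error at most $2/K$. With \eqref{eq:drift} and $|e_0(H)|<1+\varepsilon$, we obtain
\[
-1-\varepsilon-\frac{2j}{K}\le E\le1+\varepsilon+\frac{j+1}{K-1}.
\]
The claim follows from $K\ge400m$ and $\varepsilon\le1/K$.
\end{proof}

The second lemma describes one round of the online game. The adversary offers the next state a fractional part $r$, and the solution rounds it down ($b=0$) or up ($b=1$).

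\begin{lemma}\label{lem:offer}
Consider a settled block of level $j\ge1$ with carry $E$, and let $r\in[0.02,0.98]$. There are a settled sub-block of level $j-1$ and a value $b\in\{0,1\}$ such that $e_j$ is within $0.01$ of $b-r$ throughout the sub-block, and the carry of the sub-block is within $0.01$ of $E+b-r$.
\end{lemma}

\begin{proof}
Number the $K$ sub-blocks from $0$ to $K-1$, and consider those numbered $\lfloor Kr\rfloor$ and $\lfloor Kr\rfloor+1$. On both, the fractional part of $q_j$ is within $2/K$ of $r$, so $x_j-H_0/K^j\in\{0,1\}$. By house monotonicity this quantity changes at most once. It therefore has a constant value $b$ on one of the two sub-blocks, which is then settled. Both estimates follow from \eqref{eq:drift} and $2/K+1/(K-1)<0.01$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Start with the block of level $m$, which is settled and has carry zero. We apply Lemma~\ref{lem:offer} to states $m,m-1,\dots,1$. They come in $k$ triples, each consisting of a state of $A$, a state of $B$, and a state of $C$, in this order. We maintain that the carry has absolute value at most $0.1$ before each triple. Let $E_1,E_2,E_3$ be the carries after its three steps.

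Offer $r=0.5$ to the state of $A$. Then $0.39\le|E_1|\le0.61$. We choose the next two offers so that Lemma~\ref{lem:carry} leaves the solution only one answer.

\emph{Case 1: $E_1>0$.} Offer $r=E_1-0.07\in[0.32,0.54]$ to the state of $B$. Rounding up would give $E_2\ge1.06$. Hence the state is rounded down, its error is at most $-0.31$, and $E_2\in[0.06,0.08]$. Offer $r=0.02$ to the state of $C$. Rounding up would give $E_3\ge1.03$. Hence it is rounded down, its error is at least $-0.03$, and $E_3\in[0.03,0.07]$.

\emph{Case 2: $E_1<0$.} Offer $r=0.98$ to the state of $B$. Rounding down would give $E_2\le-1.36$. Hence the state is rounded up, its error is at most $0.03$, and $E_2\in[-0.60,-0.36]$. Offer $r=1.07+E_2\in[0.47,0.71]$ to the state of $C$. Rounding down would give $E_3\le-1.06$. Hence it is rounded up, its error is at least $0.28$, and $E_3\in[-0.08,-0.06]$.

In both cases $|E_3|\le0.1$. Moreover, throughout the resulting block, the error of the state of $C$ exceeds that of the state of $B$ by at least $1/4$. The blocks are nested, and the last one consists of a single house size $H$. Summing over the triples proves the claim.
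\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take $K=400$ and
\[
k=\left\lfloor\min\left\{\frac{n-1}3,\frac{\log R}{3\log400}\right\}\right\rfloor.
\]
If $k\ge1$, Proposition~\ref{prop:lower} gives $D(n,R)\ge k/8$. If $k=0$, a constant lower bound suffices. Three equal states, each forming its own region, force deviation $2/3$ at $H=1$.
\end{proof}

In terms of the flow polytope of \cite{CCSTV} with $P$ seats, add the constraints that the errors of $B$ and $C$ stay within $\pm\Delta$. For the population vector above, the resulting polytope is non-empty for $\Delta=0$, but has no integral point for any $\Delta<k/8$.

\subsection{Connection to Schedules}

Let $G$ be a group of states, and put $\rho_i=p_i/p(G)$ for $i\in G$. State $i$ has \emph{jobs} $J=(i,\ell)$ for $1\le\ell\le p_i$. The \emph{window} of this job is
\[
W_J=[(\ell-1)/\rho_i,\ \ell/\rho_i],
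\]
and its endpoints are the \emph{release} and the \emph{deadline} of the job.

A \emph{schedule} of $G$ is a family of non-negative step functions $g_J$ on $[0,p(G)]$ with $\int g_J=1$ for every job and $\sum_Jg_J=1$. Identities between such functions are understood almost everywhere. The schedule \emph{respects windows} if each $g_J$ vanishes outside $W_J$. An example is the \emph{uniform schedule} $u_J=\rho_i\mathbf 1_{W_J}$.

The work done on $J$ by time $t$ is $w_J(t)=\int_0^tg_J$. The job is \emph{open} at $t$ if $0<w_J(t)<1$. The \emph{width} of a schedule is the largest number of jobs that are open at the same time. Its \emph{lag} on a set $S$ is
\[
\sup_t\Big|\sum_{i\in S\cap G}\Big(\sum_{\ell}w_{(i,\ell)}(t)-\rho_it\Big)\Big|.
\]
The lag is zero when $S\supseteq G$.

\begin{lemma}\label{lem:merge}
Partition the states into groups, and take a possibly random schedule of each. There is a random house-monotone solution with the following properties.
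\begin{enumerate}[label=(\roman*)]
\item For $i\in G$ and $H\le P$, the value $x_i(H)$ lies between the numbers of jobs of $i$ with $w_J(t)=1$ and with $w_J(t)>0$, where $t=Hp(G)/P$. In particular, the solution is quota-compliant if the schedules respect windows.
\item If $\EE(g_J)=u_J$ for all jobs, it is ex-ante proportional.
\item For every $S$ and $H$, the value $|e(S,H)|$ is at most the sum, over the groups meeting $S$, of the width plus the lag on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the schedules. For a job $J$ of group $G$ and a seat $h\in\{1,\dots,P\}$, let
\[
X(J,h)=w_J\big(hp(G)/P\big)-w_J\big((h-1)p(G)/P\big).
\]
There are $P$ jobs. Each row of $X$ sums to $1$, and each column sums to $\sum_Gp(G)/P=1$. By the Birkhoff--von Neumann theorem, there is a random bijection from jobs to seats with marginals $X$. Let $x_i(H)$ count the jobs of $i$ assigned to the first $H$ seats.

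A job is counted with probability $w_J(t)$, where $t=Hp(G)/P$. This gives (i) and (ii). If a job is not open at $t$, the indicator that it is counted equals $w_J(t)$. Otherwise, the two differ by less than one. This gives (iii).
\end{proof}

We will construct schedules with the following form of iterated rounding, whose standard proof is in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $y(J,o)\ge0$ be finitely many variables, indexed by items $J$ and options $o$, with $\sum_oy(J,o)\le1$ for each item. Fix $c\ge1$ linear forms in these variables, and a family of \emph{test sets} of variables, with each variable in at most $\Lambda\ge1$ test sets. There is a random vector $y'\ge0$ with $\EE(y')=y$ such that, in every realization,
\begin{enumerate}[label=(\roman*)]
\item the total of each item and the values of the $c$ forms are unchanged;
\item at most $2c$ items are \emph{split}, meaning that they have more than one positive variable;
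\item the sum over each test set changes by at most $4\Lambda$.
\end{enumerate}
\end{lemma}

\subsection{Upper Bound}\label{sec:upper}

Call a group \emph{homogeneous} if its populations are within a factor of $2$ of each other.

\begin{proposition}\label{prop:width}
Every homogeneous group has a random schedule with $\EE(g_J)=u_J$ for all jobs that, in every realization, respects windows and has width $O(1)$.
\end{proposition}

\begin{proof}
Let $N$ be the number of states. If $N<400$, use the uniform schedule. Otherwise, note that $1/(2N)\le\rho_i\le2/N$, so all windows have length between $N/2$ and $2N$.

\emph{Cells and pieces.} Put $s=\lfloor N/400\rfloor$. List the releases of all jobs in non-decreasing order, with multiplicity. Cut $[0,p(G)]$ at every $s$-th entry of this list and at every multiple of $N/8$. We call the resulting intervals \emph{cells}. An interval of length $4N$ contains at most $9N$ releases, and therefore meets $O(1)$ cells. Every window contains a whole cell.

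A \emph{piece} is a pair $(J,I)$ of a job and a cell with $|W_J\cap I|>0$. It is \emph{full} if $I\subseteq W_J$, and \emph{partial} otherwise. The interior of a cell contains fewer than $s$ releases, and every deadline in it is also the release of the state's next job. Thus a cell has at most $2s$ partial pieces. Their uniform densities sum to at most $4s/N\le1/100$.

Two jobs have the same \emph{type} if they have full pieces in the same cells and partial pieces in the same cells. Each type involves $O(1)$ cells, and each cell is involved in $O(1)$ types. A type contains at most one job of each state.

We first assign almost every job to one cell. We then place the partial pieces, and let the full pieces fill the remaining capacity.

\emph{Step 1: choosing cells.} Give piece $(J,I)$ the mass $y(J,I)=\int_Iu_J$. Independently for each type, apply Lemma~\ref{lem:round} with its jobs as items and its cells as options. For each of these cells, preserve the two forms
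\[
\sum_Jy(J,I)\qquad\text{and}\qquad\sum_J\frac{y(J,I)}{|W_J\cap I|},
\]
where the sums range over the jobs of the type. Write $y'$ for the result. Call a job \emph{exceptional} if it is split. There are $O(1)$ exceptional jobs per type, and every other job has mass $1$ in a single cell. For each cell $I$,
\begin{equation}\label{eq:density}
\sum_{J:\,(J,I)\text{ partial}}\frac{y'(J,I)}{|W_J\cap I|}\le\frac1{100}.
\end{equation}
Moreover, the total mass $M_I>0$ of its full pieces is unchanged, and so is the total mass $|I|-M_I$ of its partial pieces.

\emph{Step 2: placing partial pieces.} Fix a cell $I$. Spread each partial piece of an exceptional job uniformly over $W_J\cap I$. Every other partial piece of positive mass has mass $1$, so \eqref{eq:density} gives $|W_J\cap I|\ge100$. Cut this interval into equal subintervals of length between $10$ and $20$. We will choose one of them, with uniform marginal distribution, and spread the job uniformly over it.

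To coordinate the choices, divide the time axis into buckets of length $20$, and assign each subinterval to the bucket containing its left endpoint. The subintervals of one job in one bucket have total length at most $40$. By \eqref{eq:density}, the desired probabilities in any bucket sum to at most $40/100$. By integrality of the bipartite matching polytope, these marginals can be realized with exactly one subinterval per job and at most one per bucket. Any time then lies in the interior of at most two chosen subintervals. The total density of the partial pieces is thus at most $2/10+1/100$.

Let $\varphi_I>0$ be one minus this density, so that $\int_I\varphi_I=M_I$. Each partial piece has expected density $u_J$ on $I$. Hence $\EE(\varphi_I)$ is the sum of the uniform densities of the full pieces, which is the constant $M_I/|I|$.

\emph{Step 3: placing full pieces.} Define the increasing bijection $\Phi_I\colon I\to[0,M_I]$ by $\Phi_I(t)=\int_{I\cap[0,t]}\varphi_I$. Arrange the full pieces as consecutive arcs of lengths $y'(J,I)$ on a circle of length $M_I$. Rotate them by a fresh uniform amount, and identify the circle with $[0,M_I)$. If $h_J$ is the indicator of the arc of $J$, set
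\begin{equation}\label{eq:fill}
g_J(t)=\varphi_I(t)\,h_J(\Phi_I(t))\qquad(t\in I).
\end{equation}
Each full piece receives its mass, and their densities sum to $\varphi_I$. We have therefore constructed a schedule that respects windows.

\emph{Expectation.} We have already checked the partial pieces. Given Steps 1 and 2, a full piece has expected density $y'(J,I)\varphi_I/M_I$. The function $\varphi_I$ depends only on the types that are partial in $I$ and on the fresh randomness of Step 2. The type of $J$ is full in $I$, so $y'(J,I)$ is independent of $\varphi_I$. If $J$ belongs to state $i$, then on $I$
\[
\EE(g_J)=\frac{\rho_i|I|}{M_I}\cdot\frac{M_I}{|I|}=\rho_i.
\]

\emph{Width.} Let $t\in I$. Only $O(1)$ exceptional jobs have a window containing $t$. Any other open job has all its mass in $I$. If its piece is partial, its chosen subinterval has $t$ in its interior, which holds for at most two jobs. If its piece is full, its arc has $\Phi_I(t)$ or $0$ in its interior, which again holds for at most two jobs.
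\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Split each region into at most $1+\log R$ homogeneous groups according to the value $\lfloor\log(p_i/\min_jp_j)\rfloor$. Apply Proposition~\ref{prop:width} to each group, and then Lemma~\ref{lem:merge}. The resulting method is house-monotone, quota-compliant, and ex-ante proportional. A region contains every group that it meets, so all the relevant lags vanish and its error is $O(1+\log R)$. By quota compliance, its absolute error is also less than $n$.
\end{proof}

\section{Relaxing Quota}\label{sec:eps}

Define $D_\varepsilon(n)$ in the same way as $D(n,R)$, with $\varepsilon$-quota in place of quota and with no restriction on the spread.

\begin{theorem}\label{thm:eps}
For $n\ge3$ and $0<\varepsilon\le1$, we have $D_\varepsilon(n)=\Theta(\min\{n,1/\varepsilon\})$. The lower bound holds with three regions. For every population vector and every partition, there is a house-monotone solution satisfying $\varepsilon$-quota with deviation at most $\lceil1/\varepsilon\rceil+1$.
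\end{theorem}

\begin{proof}
For the lower bound, put $k=\lfloor\min\{(n-1)/3,\,1/(1200\varepsilon)\}\rfloor$. If $k\ge1$, apply Proposition~\ref{prop:lower} with $K=1200k$. Otherwise, use three equal states as before.

For the upper bound, treat each region as one group. Give job $(i,\ell)$ the \emph{extended deadline} $(\ell+\varepsilon)/\rho_i$. Call the $\lceil1/\varepsilon\rceil$ most populous states of the group and their jobs \emph{heavy}, and call the others \emph{light}. If the group has fewer states, all are heavy.

We process one job at a time, at unit speed. At each moment, let $J$ be the released, unfinished job with the earliest extended deadline, breaking ties by a fixed order. If $J$ is light and another light job is open, process that open job. Otherwise, process $J$.

By any time $t<p(G)$, more than $t$ jobs have been released. There is thus no idle time, and the rule defines a schedule. At most one light job, and at most one job of each heavy state, is open at any time. The width is at most $\lceil1/\varepsilon\rceil+1$.

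Suppose that some job is unfinished at its extended deadline $b$. Call a job \emph{urgent} if its extended deadline is at most $b$. Let $a$ be the earliest time such that, at every moment of $[a,b]$, some urgent job is released and unfinished. All urgent jobs pending during this interval are released at or after $a$. If state $i$ has $N_i\ge1$ urgent jobs released at or after $a$, then
\begin{equation}\label{eq:demand}
N_i\le\rho_i(b-a)-\varepsilon.
\end{equation}
In particular, $\sum_iN_i\le b-a$. If only urgent jobs were processed during $[a,b]$, all of them would be finished by $b$.

Some non-urgent job is therefore processed. No such job can be started during $[a,b]$, so it is the unique light job that was open at $a$. It takes at most one unit of time, and it is processed only while a light urgent job is waiting. If the waiting job belongs to state $j$, then $b-a\ge(1+\varepsilon)/\rho_j$. Consequently, \eqref{eq:demand} holds for every heavy state $i$, even if $N_i=0$. Summing over all states gives
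\[
\sum_iN_i\le b-a-\varepsilon\lceil1/\varepsilon\rceil\le b-a-1.
\]
Again all urgent jobs are finished by $b$, a contradiction.

Take any realization of the solution from Lemma~\ref{lem:merge}. Part (i) gives $\lfloor q_i(H)-\varepsilon\rfloor\le x_i(H)\le\lceil q_i(H)\rceil$, which implies $\varepsilon$-quota. Part (iii) bounds the deviation by $\lceil1/\varepsilon\rceil+1$. By $\varepsilon$-quota, it is also less than $2n$.
\end{proof}

\section{Overlapping Coalitions}\label{sec:overlap}

In multidimensional apportionment, the units receiving seats are the entries of a $d$-dimensional table, indexed for instance by district, party, and gender~\cite{CCV}. Each entry contributes to $d$ marginal totals. Viewing the entries as states and the marginals as coalitions leads to the following setting.

\begin{theorem}\label{thm:overlap}
Consider $n\ge2$ states with spread at most $R$, and a family of coalitions in which every state lies in at most $d\ge1$ sets. There is a house-monotone, quota-compliant, and ex-ante proportional randomized method whose deviation on this family is
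\[
O\big(d\log^3n\,(1+\log R)\big)
\]
in every realization.
\end{theorem}

\begin{proof}
Add the set of all states as a coalition, and put $L=1+\lceil\log n\rceil$. Split the states into at most $1+\log R$ homogeneous groups. By Lemma~\ref{lem:merge}, it suffices to give each group a random schedule that respects windows, equals the uniform schedule in expectation, has width $O(L)$, and has lag $O(dL^3)$ on every coalition.

For fewer than $400$ states, the uniform schedule will do. Otherwise, we keep the cells, the types, and Step 1 from the proof of Proposition~\ref{prop:width}, and replace Steps 2 and 3 by repeated bisection.

\emph{Step $2'$.} Fix a cell $I$ and a type that is partial in it. Bisect $I$ recursively until the intervals have length at most $1$. This gives a tree of depth at most $L$. At a node $Q$, each job has some mass spread uniformly over $W_J\cap Q$. Let $y(J,Q')$ be the part of this mass in a half $Q'$, where only halves with $|W_J\cap Q'|>0$ are options for $J$. Apply Lemma~\ref{lem:round}, preserving
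\[
\sum_J\frac{y(J,Q')}{|W_J\cap Q'|}
\]
for both halves. Spread the new masses uniformly over the sets $W_J\cap Q'$, and continue in each half.

The displayed sum is at most the corresponding sum for $Q$. By \eqref{eq:density}, the final density of all partial pieces in $I$ is therefore at most $1/100$. Each rounding preserves the total mass and the expected density of every job. Define $\varphi_I$ and $\Phi_I$ as before.

\emph{Step $3'$.} Spread each full piece uniformly over $[0,M_I]$, and bisect this interval in the same way. At each node, preserve the total mass in each half. The resulting densities $h_J$ sum to $1$, have integrals $y'(J,I)$, and have conditional expectations $y'(J,I)/M_I$. Define $g_J$ by \eqref{eq:fill}.

This is a schedule that respects windows. The independence argument in Proposition~\ref{prop:width} applies unchanged and gives $\EE(g_J)=u_J$.

\emph{Width.} Fix $t$, taking cells and nodes to be half-open, and let $I$ be its cell. Call a node \emph{relevant} if it belongs to a tree of $I$ and contains $t$ in Step $2'$, or contains $\Phi_I(t)$ in Step $3'$. There are $O(L)$ relevant nodes, and each splits $O(1)$ jobs. Consider an open job that is neither exceptional nor split at a relevant node. Its entire unit mass must reach a relevant leaf, since otherwise all of it would lie on one side of $t$. Each of the $O(1)$ relevant leaves holds mass at most $1$. Hence the width is $O(L)$.

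\emph{Test sets.} We now specify the test sets used in every application of Lemma~\ref{lem:round}, including those of Step 1. Each option has at most $n$ variables. Order them by release if the option lies in a cell whose interior contains the releases of these jobs. Order them by deadline if the interior contains their deadlines. For full pieces, use any order. The test sets of an option are the intersections of the dyadic intervals of this order with the variables belonging to a coalition.

We can take $\Lambda=(d+1)L$. Every prefix of the order is a union of at most $L$ disjoint dyadic intervals, so a coalition's mass in any prefix changes by $O(dL^2)$. Summation by parts now gives, for each option $o$ and coalition $S$,
\begin{equation}\label{eq:weights}
\Big|\sum_{J\text{ of }S}\theta_J\big(y'(J,o)-y(J,o)\big)\Big|=O(dL^2)
\end{equation}
whenever the weights $\theta_J\in[0,1]$ are non-increasing in the order.

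For an option $Q$ in Step 1 or Step $2'$, the weights
\[
\theta_J=\frac{|W_J\cap Q\cap[0,t]|}{|W_J\cap Q|}
\]
have this property. Indeed, at most one endpoint of $W_J\cap Q$ varies with $J$, and moving it to the right cannot increase the fraction of the interval that lies before $t$. In Step $3'$, the corresponding fraction is the same for all jobs. Thus \eqref{eq:weights} bounds the contribution of each option to the change in a coalition's work by time $t$.

\emph{Lag.} Start from the uniform schedule, and follow the work done on a coalition $S$ by time $t\in I$.
\begin{enumerate}[label=(\roman*)]
\item After Step 1, regard every piece as spread uniformly. Only the $O(1)$ types involving $I$ can change the work, and each has $O(1)$ options. The change is $O(dL^2)$.
\item In Step $2'$, only relevant nodes can change the work. The change is $O(dL^3)$.
\item Next, replace the uniform shape $1/|I|$ of the full pieces of each cell by $\varphi_I/M_I$. Only the cell containing $t$ matters. The full pieces of $S$ have mass at most $M_I$ in it, so the change is at most
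\[
\Big|\Phi_I(t)-M_I\frac{|I\cap[0,t]|}{|I|}\Big|.
\]
This equals the absolute change, caused by Steps 1 and $2'$, in the work done by time $t$ on all partial pieces of $I$. Applying \eqref{eq:weights} to the coalition of all states bounds it by $O(dL^3)$.
\item In Step $3'$, only relevant nodes can change the work. The change is $O(dL^3)$.
\end{enumerate}
The lag is therefore $O(dL^3)$, as required.
\end{proof}

\section{Discussion}

House-monotone quota methods can always protect one coalition and its complement. They cannot in general protect two disjoint coalitions, since Proposition~\ref{prop:lower} involves only $B$ and $C$. For partitions, the worst-case loss is governed by the number of population scales, and requiring ex-ante proportionality costs at most a further constant factor. The instances with linear deviation have exponentially large spread, and Theorem~\ref{thm:main} shows that this is necessary. We have not optimized the constants, which are far from useful at the size of actual legislatures.

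Several questions remain. We do not know whether the factor $\log^3n$ in Theorem~\ref{thm:overlap} can be removed for fixed $d$. The solutions in Proposition~\ref{prop:two} and Theorem~\ref{thm:eps} are deterministic, and we have not shown that regional quota for two regions, or the bound $O(1/\varepsilon)$, is compatible with ex-ante proportionality. Finally, our constructions handle all $P$ seats of a period at once. It would be useful to obtain the same guarantees in time polynomial in $n$, $H$, and $\log P$.

\appendix
\section{Proofs Deferred from Section~\ref{sec:regions}}

\subsection{Proof of Proposition~\ref{prop:two}}\label{app:two}

Put $\pi=p(S)/P$. Reserve seat $h$ for $S$ if $\lfloor\pi h+\delta\rfloor>\lfloor\pi(h-1)+\delta\rfloor$, and reserve it for the complement otherwise. Among any $v$ consecutive seats, $S$ has either $\lfloor\pi v\rfloor$ or $\lceil\pi v\rceil$. The complement therefore has at least $\lfloor(1-\pi)v\rfloor$. Among the first $P$ seats, $S$ has exactly $p(S)$.

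Consider the jobs of the group of all states. Call seat $h$ \emph{admissible} for $J$ if $(h-1,h)$ meets $W_J$. The admissible seats of a job are consecutive. As in Lemma~\ref{lem:merge}, a bijection from jobs to admissible seats defines a house-monotone and quota-compliant solution.

We match the jobs of $S$ to admissible seats reserved for $S$. The admissible seats of any set of jobs split into maximal runs of consecutive seats, so it suffices to check Hall's condition for a single run. Consider a run of $v$ seats and the jobs of $S$ all of whose admissible seats lie in it. Their windows lie in a time interval of length $v$, during which the uniform schedule does $\pi v$ units of work on $S$. There are thus at most $\lfloor\pi v\rfloor$ such jobs, and Hall's condition holds. The same argument applies to the complement. Taking $\delta=1/2$ gives the last assertion. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}

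Call a variable \emph{floating} if it is positive and its item is split. Call a test set \emph{active} if it contains more than $4\Lambda$ floating variables. Suppose that there are $F\ge4c$ floating variables. Then there are at most $F/2$ split items and fewer than $F/4$ active test sets.

Preserving the item totals, the active test sums, and the $c$ forms imposes fewer than $F$ linear equations on a change of the floating variables. Let $z\ne0$ be a solution. Since $z$ preserves item totals, it has entries of both signs. Let $\alpha,\beta>0$ be maximal with $y+\alpha z\ge0$ and $y-\beta z\ge0$. Move to the first point with probability $\beta/(\alpha+\beta)$, and to the second otherwise.

This preserves the expectation and reduces the number of floating variables. After finitely many steps, fewer than $4c$ remain, so at most $2c$ items are split. A test sum does not change while its set is active. Afterwards, at most $4\Lambda$ of its variables can change, and each stays in $[0,1]$. \qed

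\end{document}
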